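# Asymptotically Exact Version Age of Gossip in Normal Cayley Networks of Growing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends updates to $n$ nodes, which pass them on by Poisson push gossip with equal link rates. We study the average version age when the network is a connected, undirected, normal Cayley graph. This class contains wrap-around grids, generalized rings, hypercubes and all other connected undirected abelian Cayley graphs. We give a formula, built from the exponential of the adjacency matrix, that equals the age up to a factor $1+\eta(D)$. The error $\eta(D)$ depends only on the degree $D$, is bounded, and tends to zero as $D\to\infty$. Nothing is assumed about the diameter, the mixing time, or the size of $n$ relative to $D$. From the formula we obtain the leading constant for grids of any aspect ratio whose communication range tends to infinity. We also find, to leading order, the smallest age of an abelian Cayley network of even degree $D\sim\alpha\log n$. Such a network can match the fully-connected network to leading order exactly when $\alpha\ge\alpha_0\approx1.20$.

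## 1. Introduction

Devices that track a changing process need recent information, and age metrics measure how recent their information is [1]. When the devices relay updates to each other by gossip, the age depends on who can talk to whom. A designer would like to know how much freshness a given amount of connectivity buys. Many different networks have age of order $\log n$, so comparing them requires leading constants.

Yates [2] derived a recursion for the version age of gossip and showed that the fully-connected network has logarithmic age. The ring has age of order $\sqrt n$ [3]. Srivastava and Ulukus [4] combined the recursion with edge-isoperimetric estimates to obtain three main upper bounds:

- $O((mk)^{1/3}+\sqrt m)$ for the $m\times k$ grid with $k\le m$;
- $O(\log f+\sqrt{n/f})$ for the ring with $f$ neighbors on each side;
- $O(\log n\log\log n)$ for the hypercube.

Maranzatto and Michelen [5] then identified the age with a first-passage time. They determined its order on every bounded-degree graph, with constants depending on the degree, and reduced the hypercube bound to $O(\log n)$.

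First-passage times can be bounded below by counting paths, or equivalently by comparison with a branching random walk. Fill and Pemantle [6] attribute this comparison on the hypercube to Durrett. The bound is known to be sharp in several families, including complete graphs [7] and high-dimensional lattices along an axis [8]. The work closest to ours is that of Martinsson [9]. He characterized sharpness for Cartesian powers of a fixed graph by an entropy condition on a conditioned walk, and verified the condition when the base graph is a normal Cayley graph. Recently, Dey and Kim identified the time constant of spread-out cycles, in a mesoscopic regime, through a branching random walk speed [10]. They also extended the complete-graph fluctuation laws to a class of symmetric kernels [11].

We show that path counting gives the correct age uniformly over all normal Cayley networks of large degree, without a product structure. Our results are as follows.

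1. **Spreading time (Theorem 1).** Fix $\delta>0$ and let $D$ be large. If $u\ge\sqrt{\log D}$ and the expected number of gossip paths from a set to a node in time $u$ is at least $e^{\delta u}$, then the mean spreading time is at most $(1+\delta)u$.
2. **Version age (Theorem 2, the main result).** The age lies between $\hat v$ and $(1+\eta(D))\hat v$, where $\hat v$ is given by (3), and $\eta(D)$ is bounded and tends to zero.
3. **Grids of growing range (Theorem 3).** We evaluate the formula in every fixed dimension, for all side lengths larger than twice the range.
4. **The optimal tradeoff (Theorem 4).** We find the least age, to leading order, among abelian Cayley networks of even degree $D\sim\alpha\log n$, for every $\alpha\in(0,\infty)$.

Theorem 2 applies to all the networks in the three theorems of [4]. At bounded degree, and in particular for the four-neighbor grid, it gives only the order of the age, which is known from [5].

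## 2. System Model and the Version Age Metric

Let $G$ be a group of order $n\ge2$ with identity $o$. Let $S\subseteq G\setminus\{o\}$ generate $G$ and satisfy $S=S^{-1}$ and $xSx^{-1}=S$ for all $x\in G$. In the *normal Cayley network* $(G,S)$, the neighbors of $x$ are the nodes $xg$ with $g\in S$. The degree is $D=|S|$. The conjugation condition is automatic when $G$ is abelian.

The source creates versions at rate $\lambda_e$ and sends its current version to each node at rate $\lambda/n$. Each node sends its version to each neighbor at rate $\lambda/D$, and a receiver keeps the newer version. All these events form independent Poisson processes. We write $v_1$ for the limiting expected number of versions by which a node lags the source. It is proportional to $\lambda_e/\lambda$, so we set $\lambda_e=\lambda=1$. Logarithms are natural.

**Description of the range-$f$ grid.** Here $G=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$, and $S$ consists of the nonzero integer vectors of Euclidean length at most $f$, where $2f<\min_i m_i$. The case $d=1$ is the generalized ring, and $d=2$, $f=1$ is the grid of [4].

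**Description of the hypercube.** Here $G=\mathbb Z_2^m$, and $S$ is the set of unit vectors.

**Passage times.** Call a transmission along a directed edge an *arrow*. An *open path* follows arrows at increasing times and may wait at nodes. For nonempty $A\subseteq G$, let $A_t$ be the set reached from $A$ by open paths during $[0,t]$. Let $T(A,B)$ be the first time that $A_t$ meets $B$. By time reversal, $T(A,B)$ and $T(B,A)$ have the same law. We use the representation of [5, Theorem 2 and Lemma 3]:
$$
v_1=\mathbb E\min_{y\in G}\,\bigl(T(o,y)+E_y\bigr), \tag{1}
$$
where the $E_y$ are exponential with mean $n$, independent of each other and of the arrows.

## 3. The Mean-Field Age and Upper/Lower Bounds

Let $P$ be the adjacency matrix divided by $D$, and put $M_t=e^{tP}$ and $p_t=e^{-t}M_t$. Then $p_t$ is the kernel of the rate-one random walk $X$, and $M_t(x,y)$ is the expected number of open paths from $x$ to $y$ during $[0,t]$. A set in place of an argument denotes summation over that set. We abbreviate
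$$
M_t(A)=M_t(A,o),\qquad h(A)=\mathbb E\,T(A,o).
$$
The matrix $M_t$ is symmetric, is nondecreasing in $t$, and has row sums $e^t$. Moreover,
$$
M_t(x,y)\le \mathbf 1\{x=y\}+\frac{e^t}{D},\qquad M_t(o,o)\ge\frac{e^t}{n},\qquad M_t(x,A)\le e^{et-\operatorname{dist}(x,A)}. \tag{2}
$$
These follow, respectively, from $P^k(x,y)\le1/D$ for $k\ge1$, from Cauchy–Schwarz applied to $\sum_yM_{t/2}(o,y)^2$, and from $\sum_{k\ge j}t^k/k!\le e^{et-j}$.

Define the *mean-field age*
$$
\hat v=\int_0^\infty\exp\Bigl(-\frac1n\int_0^tV(s)\,ds\Bigr)dt,\qquad V(s)=\sum_{y\in G}\min\{1,M_s(y)\}. \tag{3}
$$
For $\rho:G\to[0,\infty)$, also define
$$
\mathcal A(\rho)=\mathbb E\min_y(\rho(y)+E_y)=\int_0^\infty\exp\Bigl(-\frac1n\sum_y(t-\rho(y))_+\Bigr)dt,
$$
$$
\Delta(\rho)=\frac1n\sum_y\int_0^{\rho(y)}\min\{1,M_s(y)\}\,ds .
$$
The functional $\mathcal A$ is nondecreasing and concave. It satisfies $\mathcal A(a\rho+b)\le a\mathcal A(\rho)+b$ for $a\ge1$ and $b\ge0$.

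**Lemma 1.** *The following bounds hold.*

*(a) $\log n-1\le\hat v\le v_1\le\mathcal A(h)$.*

*(b) $\hat v\ge e^{-\Delta(\rho)}\mathcal A(\rho)$. If $M_{\rho(y)}(y)\ge1$ for all $y$, then $\hat v\le\mathcal A(\rho)$.*

*(c) $te^{-tV(t)/n}\le\hat v\le t+n/V(t)$ for every $t\ge0$.*

**Proof.** By (1), $v_1=\mathbb E\,\mathcal A(T(o,\cdot))$, and concavity gives $v_1\le\mathcal A(h)$. Since $\mathbb P(T(o,y)\le s)\le\min\{1,M_s(y)\}$, we have $\mathbb E\sum_y(t-T(o,y))_+\le\int_0^tV$. Jensen's inequality then gives $v_1\ge\hat v$. As $V(s)\le e^s$, the integrand in (3) is at least $1-e^t/n$. Integrating up to $\log n$ completes (a).

For (b), note that $n^{-1}\int_0^tV\le\Delta(\rho)+n^{-1}\sum_y(t-\rho(y))_+$. Under the additional hypothesis, $\int_0^tV\ge\sum_y(t-\rho(y))_+$. Part (c) holds because $V$ is nondecreasing. ∎

## 4. Spreading Time in a Normal Cayley Network

In this section we bound $h(A)$ from above. We call $M_u(A)$ the *mass* of $A$ at horizon $u$. We let $A$ grow and reduce the horizon at almost the speed of real time, while keeping the mass exponentially large in the horizon.

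There are two obstacles: paths may merge, and the mass may come from a few unlikely nodes. An entropy inequality controls the first. For the second, we show that one can quickly reach a small set of substantial mass, from which paths do not merge for a long time.

Throughout this section, fix $\varepsilon\in(0,1/20]$ and put
$$
\gamma=\varepsilon/8,\qquad\Lambda=\log D,\qquad\ell=\lceil\Lambda^{1/10}\rceil .
$$
We assume that $D$ is large in terms of $\varepsilon$ alone, and implicit constants depend only on $\varepsilon$. We often use $\log\Lambda=o(\sqrt\ell)$, $\ell^3=o(\sqrt\Lambda)$ and $e^{O(\sqrt\Lambda)}=D^{o(1)}$.

### 4.1. The Conditioned Walk

Part (a) of the next lemma is a form of Han's inequality [12]. It plays the role of the entropy condition in [9].

**Lemma 2.** *Let $u>0$, $A\neq\emptyset$ and $\phi=p_u(x,A)$. Let $\pi$ be the law of the walk from $x$ conditioned on $X_u\in A$, and put $R_t=p_{u-t}(X_t,A)/\phi$.*

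*(a) $\mathbb E_\pi\log R_t\le(t/u)\log(1/\phi)$ for $0\le t\le u$.*

*(b) If $r\ge1$ is an integer and $\kappa\ge2^{r+1}$, then*
$$
\pi\bigl(R_{ju/r}\le\kappa\phi^{-j/r}\text{ for all }0\le j\le r\bigr)\ge\frac1{2\,r!}.
$$

**Proof.** We may assume $x=o$. Before conditioning, the increments $w_i=X_{(i-1)u/r}^{-1}X_{iu/r}$ are independent and have a common conjugation-invariant law. For $I\subseteq[r]=\{1,\dots,r\}$, let $g_I$ be the product of the $w_i$, $i\in I$, in increasing order of $i$.

If $i\notin I$, then $g_I^{-1}g_{I\cup\{i\}}$ is a conjugate of $w_i$ by a function of $w_I=(w_k)_{k\in I}$. Given $w_I$, it therefore has the law of $w_i$. This has two consequences. First, the density of $w_I$ under $\pi$, relative to its unconditioned law, is
$$
R_I=p_{u-|I|u/r}(g_I,A)/\phi .
$$
Second, along each of the $r!$ maximal chains $\emptyset=I_0\subset\dots\subset I_r=[r]$, the sequence $(g_{I_j})_j$ has the law of $(X_{ju/r})_j$. Both sequences end at $X_u$, so this remains true under $\pi$.

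Let $Q_i=R_{[i]}/R_{[i-1]}$, the conditional density of $w_i$ given the earlier increments. Under $\pi$ we have $\prod_iQ_i=1/\phi$, and
$$
\mathbb E_\pi\frac{R_I}{\prod_{i\in I}Q_i}\le\mathbb E\Bigl[R_I\prod_{i\notin I}Q_i\Bigr]=1. \tag{4}
$$
To see the equality, fix $w_I$ and integrate out the other increments in decreasing order of index.

By Jensen's inequality, (4) gives $\mathbb E_\pi\log R_I\le\sum_{i\in I}\mathbb E_\pi\log Q_i$. Averaging over the sets with $|I|=j$ proves (a) at $t=ju/r$. The general case follows by continuity.

By (4), Markov's inequality and a union bound, with $\pi$-probability at least $1/2$ we have $R_I\le\kappa\prod_{i\in I}Q_i$ for every $I$. The product of the $j$ smallest $Q_i$ is at most $\phi^{-j/r}$. On this event, some maximal chain therefore satisfies $R_{I_j}\le\kappa\phi^{-j/r}$ for all $j$. Every chain has the same probability of doing so, which proves (b). ∎

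**Lemma 3.** *There is $c=c(\varepsilon)\in(0,1)$ with the following property. If $u>0$ and $M_u(x,A)\ge e^{\varepsilon u/4}$, then at least $\gamma D$ neighbors $y$ of $x$ satisfy $M_u(y,A)\ge cM_u(x,A)$.*

**Proof.** Put $r_y=M_u(y,A)/M_u(x,A)$. Differentiating $\mathbb E_\pi\log R_t=\mathbb E[R_t\log R_t]$ at $t=0$ and using Lemma 2(a), we get
$$
\frac1D\sum_{y\sim x}(r_y\log r_y-r_y+1)\le\frac1u\log\frac1\phi\le1-2\gamma .
$$
The summands are nonnegative. Choose $c$ so that a summand is at least $1-\gamma$ whenever $r_y<c$. The fraction of such $y$ is at most $(1-2\gamma)/(1-\gamma)\le1-\gamma$. ∎

### 4.2. Growth Over Short Times

**Lemma 4.** *Let $F_0,\dots,F_j\subseteq G$. Suppose that, for $i<j$, each node of $F_i$ has at least $\gamma D$ neighbors in $F_{i+1}$. If $|A\cap F_0|\ge N\ge1$ and $2^jN\le\gamma D/2$, then*
$$
\mathbb P\bigl(|A_t\cap F_j|<2^jN\bigr)\le4^je^{-\gamma t/4}.
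$$

**Proof.** Having reached $N'=2^iN$ nodes of $F_i$, wait until arrows from them have hit $2N'$ distinct nodes of $F_{i+1}$. Until then, new nodes are hit at rate at least $N'\gamma/2$. Conditionally on the past, the waiting time $\tau$ therefore satisfies
$$
\mathbb Ee^{\gamma\tau/4}\le\bigl(1-1/(2N')\bigr)^{-2N'}\le4 .
$$
Apply Markov's inequality to the exponential of the total waiting time. ∎

**Lemma 5.** *If $\ell\le t\le\sqrt\Lambda$ and $M=M_t(x,A)\ge e^{-2\Lambda^2}$, then*
$$
\mathbb P\bigl(T(x,A)\le(1+\varepsilon)t\bigr)\ge(1-\Lambda^{-10})\min\{1,e^{-\varepsilon t}M\}.
$$

**Proof.** We first prove, by a second-moment argument, that
$$
\mathbb P(T(x,A)\le t)\ge e^{-t^{2/3}}\min\{1,M\}. \tag{5}
$$

*Step 1: good paths.* Let $\pi$ be the law of the walk from $x$ conditioned on $X_t\in A$. Put
$$
r=\lceil\sqrt t\,\rceil,\qquad\kappa=4\,r!,\qquad\bar M=\max\{1,M\},\qquad U=\kappa^2e^{t/r}\bar M .
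$$
Call a path from $x$ to $A$ *good* if it is self-avoiding, has at most $\Lambda^3$ jumps, and satisfies $M_{t-s}(X_s,A)\le U$ at each jump time $s$.

By Lemma 2(b), with $\pi$-probability at least $1/(2\,r!)$,
$$
M_{t-s}(X_s,A)\le\kappa M^{1-s/t}\le\kappa\bar M\quad\text{at all multiples }s\text{ of }t/r. \tag{6}
$$
Suppose that the bound $U$ first fails at a jump time $\tau$, and let $s$ be the next multiple of $t/r$. Given the path up to $\tau$, the probability that $X_s=y$ is
$$
M_{s-\tau}(X_\tau,y)\,M_{t-s}(y,A)/M_{t-\tau}(X_\tau,A).
$$
Thus (6) has conditional probability at most $e^{t/r}\kappa\bar M/U=1/\kappa$. It follows that the bound $U$ never fails with probability at least $1/(4\,r!)$.

Under $\pi$, each $J$-step walk from $x$ to $A$ has probability $(t/D)^J/(J!\,M)$. In particular, $\pi(J>\Lambda^3)\le e^{et-\Lambda^3}/M\le1/D$.

A walk that is not self-avoiding arises from a shorter walk, say of length $J$, by inserting a closed walk of some length $k\ge1$. There are at most $(J+1)D^{k-1}$ such insertions, and each multiplies the probability by $(t/D)^kJ!/(J+k)!$. Since $(J+1)!/(J+k)!\le1/k!$, these walks have total probability at most $e^t/D$. Altogether, $\pi(\text{good})\ge1/(8\,r!)$.

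*Step 2: the second moment.* Let $Z$ count the good open paths. By the multivariate Mecke equation [13, Theorem 4.4], $\mathbb EZ=M\pi(\text{good})$. The same equation shows that $\mathbb EZ^2/\mathbb EZ$ is an average, over good paths, of the mean of $Z$ after the arrows of that path are added to the Poisson process.

Fix a good path with nodes $x_0,\dots,x_J$ and jump times $t_1<\dots<t_J$, and add its arrows. Put $t_0=0$ and $N_0=1$. For $i\ge1$, let $N_i$ be the expected number of open paths from $x$ that end with the $i$th added arrow. Splitting at the previous added arrow used, and applying (2) and self-avoidance, gives
$$
N_i=\sum_{j<i}N_jM_{t_i-t_j}(x_j,x_{i-1})\le N_{i-1}+\frac{e^t}D\sum_{j<i}N_j .
$$
Hence $N_i\le\exp(J^2e^t/D)\le2$. The expected number of open paths from $x$ to $A$ is then
$$
\sum_{i=0}^JN_iM_{t-t_i}(x_i,A)\le2(\Lambda^3+1)U .
$$
Therefore
$$
\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{M}{16\,r!\,(\Lambda^3+1)U}\ge e^{-O(\sqrt t\log t)}\min\{1,M\},
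$$
which proves (5).

*Step 3: raising the probability.* If $M\le e^{\varepsilon t/2}$, then (5) already proves the lemma. Otherwise, put
$$
j=\lceil3t^{2/3}\rceil,\qquad K=2^j,\qquad F_i=\{y:M_t(y,A)\ge c^iM\}.
$$
Since $c^jM\ge e^{\varepsilon t/4}$, Lemmas 3 and 4 apply. We reach $K$ nodes of $F_j$ by time $\varepsilon t$, except with probability $4^je^{-\gamma\varepsilon t/4}$.

Consider the clusters grown from these $K$ nodes during the next $t$ time units. The event that a cluster equals a set $C$ depends only on arrows starting in $C$. Thus any pairwise disjoint outcome has the same probability as it would for independent clusters. Independent clusters from $y\ne y'$ meet with probability at most $M_{2t}(y,y')\le e^{2t}/D$. By (5), the total failure probability is at most
$$
4^je^{-\gamma\varepsilon t/4}+\bigl(1-e^{-t^{2/3}}\bigr)^K+K^2e^{2t}/D\le\Lambda^{-10}. \qquad∎
$$

Call $z$ *near* $A$ if $M_\ell(A,z)\ge e^{-2\Lambda^2}$. If a $J$-step walk joins $A$ to $z$, then
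$$
M_\ell(A,z)\ge(\ell/D)^J/J!\ge e^{-J\Lambda-J^2}. \tag{7}
$$
Thus all nodes within distance $\Lambda$ of $A$ are near $A$.

**Lemma 6.** *Let $\omega:G\to[0,\infty)$ be supported on nodes near $A$, and put*
$$
W=\sum_z\omega(z)\min\{1,e^{-\varepsilon\ell}M_\ell(A,z)\}.
$$
*If $\max\omega\le e^{-5\ell}W$, then $\omega(A_{(1+\varepsilon)\ell})\ge(1-\Lambda^{-5})W$ with probability at least $1-\Lambda^{-10}$.*

**Proof.** Put $t=(1+\varepsilon)\ell\le2\ell$ and $q_z=\mathbb P(z\in A_t)$. Lemma 5 gives $\mathbb E\,\omega(A_t)\ge(1-\Lambda^{-10})W$, and $q_z\ge e^{-3\Lambda^2}$ for near $z$.

Let $C_z$ be the set of nodes from which $z$ is reached during $[0,t]$, so that $z\in A_t$ exactly when $C_z$ meets $A$. The event $\{C_z=C\}$ depends only on arrows ending in $C$. It is therefore independent of $\{C_{z'}=C'\}$ whenever $C\cap C'=\emptyset$. This implies both
$$
\operatorname{Cov}(\mathbf 1_{z\in A_t},\mathbf 1_{z'\in A_t})\le\mathbb P(z\in A_t,\ C_z\cap C_{z'}\ne\emptyset)
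$$
and
$$
\mathbb P(C_{z'}\cap C\neq\emptyset\mid C_z=C)=\mathbb P(C_{z'}\cap C\ne\emptyset)\le M_t(C,z').
$$
The sum over $z'$ of the covariance bounds is thus at most $e^t\,\mathbb E[\,|C_z|;\ z\in A_t]$.

Explored backward in time, a cluster of size $k$ grows at rate at most $k$. Comparison with a Yule process gives $\mathbb P(|C_z|>k)\le(1-e^{-t})^k$, so
$$
\mathbb E[\,|C_z|;\ z\in A_t]\le\sum_{k\ge0}\min\{q_z,(1-e^{-t})^k\}\le q_ze^t\bigl(2+\log(1/q_z)\bigr).
$$
Consequently,
$$
\operatorname{Var}\omega(A_t)\le4\Lambda^2e^{4\ell}(\max\omega)\,\mathbb E\,\omega(A_t)\le8\Lambda^2e^{-\ell}\,(\mathbb E\,\omega(A_t))^2 .
$$
Chebyshev's inequality finishes the proof. ∎

To estimate $W$ we use the *bridge from $A$ with horizon $u$*. This is $Y_t=X_{u-t}$, where $X$ starts at $o$ and is conditioned on $X_u\in A$. Its law $\pi$ satisfies
$$
\pi(Y_\ell=z)=M_\ell(A,z)\,M_{u-\ell}(z)/M_u(A). \tag{8}
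$$

**Lemma 7.** *Suppose that $u\ge2\ell$ and $M_u(A)=e^{\sigma u}$ with $\sigma\ge0$. Let $J$ be the number of jumps of $Y$ in $[0,\ell]$, and put*
$$
\xi=\log\frac1{p_\ell(A,Y_\ell)},\qquad\zeta=\log^+\frac{p_{u-\ell}(Y_\ell,o)}{p_u(A,o)} .
$$
*Then $\mathbb E_\pi\xi\ge(1-\sigma)\ell$, $\ \mathbb E_\pi\zeta\le(1-\sigma)\ell+1$, and $\mathbb E_\pi e^J\le e^{6\ell}$.*

**Proof.** Here $\phi=p_u(A,o)=e^{-(1-\sigma)u}$. The first bound is Lemma 2(a) at $t=u-\ell$.

The process $Y_0^{-1}Y_t$ is the walk from $o$ conditioned to end in $A^{-1}$. Its density at time $\ell$ is
$$
R_\ell=p_{u-\ell}(Y_0^{-1}Y_\ell,A^{-1})/\phi\ge p_{u-\ell}(Y_\ell,o)/\phi .
$$
Since $\mathbb E_\pi\log^-R_\ell=\mathbb E[R_\ell\log^-R_\ell]\le1$, the second bound follows from Lemma 2(a) at $t=\ell$.

Given the total number $N$ of jumps, $J$ is binomial with parameters $N$ and $\ell/u$. By Jensen's inequality,
$$
\mathbb E_\pi e^J\le\mathbb E_\pi e^{2\ell N/u}\le(\mathbb E_\pi e^N)^{2\ell/u}\le(e^{(e-1)u}/\phi)^{2\ell/u}\le e^{6\ell}. \qquad∎
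$$

### 4.3. The Recursion

Define
$$
H(u,\mu)=\max\{h(A):M_u(A)\ge\mu\},
$$
with value $0$ if there is no such set. We use the following *retry rule*. If, with probability at least $q>0$, the set $A_t$ contains a set $B$ with $h(B)\le a$, then
$$
h(A)\le t/q+a. \tag{9}
$$
Indeed, $h$ decreases under inclusion and $A\subseteq A_t$. When $h(A)>a$, the Markov property therefore gives $h(A)\le t+qa+(1-q)h(A)$.

**Lemma 8.** *Let $b\in\{\ell^2,\ell^3\}$ and $u\ge\sqrt\Lambda$. If $M_u(A)\ge e^{8\varepsilon u}$ and $|A|\le De^{-3b}$, then*
$$
h(A)\le(1+2\varepsilon)b+H\bigl(u-b,\ e^{-3\varepsilon b}M_u(A)\bigr).
$$

**Proof.** For $0\le i\le b/\ell$, put
$$
K=2^{10\ell},\qquad u_i=u-i\ell,\qquad\mu_i=e^{-2\varepsilon\ell i}\,c^{10\ell}M_u(A)/(2K).
$$
Then $\mu_i\ge e^{-3\varepsilon b}M_u(A)\ge e^{7\varepsilon u}$. An *$i$-team* is a set of at most $De^{-3b+3i\ell}$ nodes that splits into $K$ parts, each of mass at least $\mu_i$ at horizon $u_i$. We use a simple packing fact: if a set has total weight at least $2K\mu$ and each element has weight at most $\mu$, then greedy selection gives $K$ disjoint parts of weight at least $\mu$.

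*Reaching a $0$-team.* If every node of $A$ has mass at most $M_u(A)/(2K)$, then $A$ contains a $0$-team by packing. Otherwise, apply Lemmas 3 and 4 to the sets
$$
F_i=\{z:M_u(z)\ge c^iM_u(A)/(2K)\},\qquad 0\le i\le10\ell .
$$
With probability at least $1/2$, we reach $K$ nodes of $F_{10\ell}$ in time $O(\ell)$. They form a $0$-team.

*From one team to the next.* Let $B$ be an $i$-team with $i<b/\ell$. Put $\omega(z)=\min\{M_{u_{i+1}}(z),\mu_{i+1}\}$ for $z$ near $B$, and $\omega(z)=0$ elsewhere. Consider a part $B'$ of mass $\mu'\ge\mu_i$, and the bridge from $B'$ with horizon $u_i$. By Lemma 7,
$$
\pi\bigl(\zeta>(1-2\varepsilon)\ell\bigr)\le\frac{(1-7\varepsilon)\ell+1}{(1-2\varepsilon)\ell}\le1-4\varepsilon,\qquad\pi(J>\Lambda)\le\varepsilon .
$$
So, with probability at least $3\varepsilon$, the node $z=Y_\ell$ is near $B$ and satisfies $M_{u_{i+1}}(z)\le e^{-2\varepsilon\ell}\mu'$. For such $z$ we have $\omega(z)\ge(\mu_i/\mu')M_{u_{i+1}}(z)$. By (8),
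$$
\sum_z\omega(z)M_\ell(B',z)\ge3\varepsilon\mu_i .
$$

Since $|B|\le De^{-3\ell}$, (2) gives $M_\ell(B,z)\le2$. The minimum in the definition of $W$ is therefore always its second argument. Summing over the parts, we obtain
$$
W\ge3\varepsilon e^{-\varepsilon\ell}K\mu_i\ge4K\mu_{i+1}\ge e^{5\ell}\max\omega .
$$
By Lemma 6 and Markov's inequality, with probability $1-o(1)$ the set $B_{(1+\varepsilon)\ell}$ has $\omega$-weight at least $2K\mu_{i+1}$ and at most $e^{3\ell}|B|$ nodes. By packing, it then contains an $(i+1)$-team.

Apply (9) at each stage. The total cost of reaching a $(b/\ell)$-team is at most $O(\ell)+(1+\varepsilon+o(1))b\le(1+2\varepsilon)b$. That team has the required mass at horizon $u-b$. ∎

The next lemma removes the restriction on the size of $A$.

**Lemma 9.** *If $u\ge\sqrt\Lambda$ and $M_u(A)=e^{\sigma u}$ with $\sigma\ge9\varepsilon$, then*
$$
h(A)\le\max_{b\in\{\ell,\ell^2,\ell^3\}}\Bigl\{(1+3\varepsilon)b+H\bigl(u-b,\ (1-\Lambda^{-2})e^{\sigma(u-b)}\bigr)\Bigr\}.
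$$

**Proof.** Write $M=M_u(A)$, and note that $\sigma\le1$. For $b\in\{\ell^2,\ell^3\}$, call $B$ a *$b$-seed* if $|B|\le De^{-3b}$ and $M_u(B)\ge e^{-\varepsilon b}M$. By Lemma 8, a $b$-seed satisfies
$$
h(B)\le(1+2\varepsilon)b+H(u-b,e^{\sigma(u-b)}). \tag{10}
$$
Call a node $z$ *heavy* if $M_u(z)\ge e^{-8\ell}M$. A heavy node is by itself an $\ell^2$-seed, so we may assume that $A$ contains none. Let $Y$ be the bridge from $A$ with horizon $u$.

*Case 1: $\pi(Y_\ell\text{ is heavy})\le\Lambda^{-6}$.* Let $\omega(z)=M_{u-\ell}(z)$ on the near nodes that are not heavy, and $\omega(z)=0$ elsewhere. Let $\mathcal E$ be the event that $J\le\Lambda$ and $Y_\ell$ is not heavy. By (8),
$$
W\ge Me^{-\ell}\,\mathbb E_\pi\bigl[\min\{e^\xi,e^{(1-\varepsilon)\ell}\};\ \mathcal E\bigr].
$$
By (7), $\xi\le3\max\{J,\Lambda\}^2$. Put $\xi_0=(1-\sigma)\ell\ge0$. Since $e^{(1-\varepsilon)\ell-\xi_0}\ge e^{8\varepsilon\ell}\ge1+3\Lambda^2$, on $\mathcal E$ we have
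$$
\min\{e^\xi,e^{(1-\varepsilon)\ell}\}\ge e^{\xi_0}(1+\xi-\xi_0).
$$
Lemma 7 gives $\mathbb E_\pi[1+\xi-\xi_0]\ge1$ and
$$
\mathbb E_\pi[1+\xi;\ \mathcal E^c]\le4\Lambda^{-4}+4\,\mathbb E_\pi[J^2;\ J>\Lambda]\le\Lambda^{-3}.
$$
Hence $W\ge(1-\Lambda^{-3})e^{\sigma(u-\ell)}\ge e^{-\ell}M/2$, while $\max\omega\le e^{-8\ell}M$. Lemma 6 and (9) give the claim with $b=\ell$.

*Case 2: $\pi(Y_\ell\text{ is heavy})>\Lambda^{-6}$.* Let $\partial$ be the set of near nodes that are not heavy but have a heavy neighbor. The node $Y_0$ is not heavy, and $\pi(J>\Lambda)\le e^{6\ell-\Lambda}$. So $Y$ visits $\partial$ during $[0,\ell]$ with probability at least $\Lambda^{-6}/2$.

If $\tau$ is the hitting time of a node $y$, then
$$
\pi(Y\text{ visits }y\text{ during }[0,\ell])=\sum_{a\in A}\frac{\mathbb E_a[p_{u-\tau}(y,o);\ \tau\le\ell]}{p_u(A,o)}\le\frac{M_\ell(A,y)M_u(y)}M .
$$
Here we used $p_{u-\tau}(y,o)\le e^\tau p_u(y,o)$ and $\mathbb E_a[e^{\tau-\ell};\ \tau\le\ell]\le p_\ell(a,y)$. Both follow by letting the walk stay at $y$.

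Take $\omega(y)=M_u(y)\mathbf 1\{y\in\partial\}$. Since $M_\ell(A,y)\le e^\ell$,
$$
W\ge e^{-\ell}\sum_y\omega(y)M_\ell(A,y)\ge e^{-\ell}\Lambda^{-6}M/2\ge2e^{-2\ell}M .
$$
Again $\max\omega\le e^{-8\ell}M$. By Lemma 6, with probability $1-o(1)$ we reach, in time $(1+\varepsilon)\ell$, a set $B\subseteq\partial$ with $M_u(B)\ge e^{-2\ell}M$. If $|B|\le De^{-3\ell^2}$, then $B$ is an $\ell^2$-seed.

Otherwise, put $N=\lceil De^{-3\ell^2}\rceil\le|B|$. Let $j$ be the largest integer with $2^jN\le\gamma D/2$, so that $0\le j\le5\ell^2$. For $0\le i\le j$, define
$$
L_i=\{z:M_u(z)\ge c^ie^{-8\ell}M\},\qquad F_i=\{y:\ y\text{ has a neighbor in }L_i\}.
$$
Then $B\subseteq F_0$, and all these thresholds exceed $e^{\varepsilon u}$.

Let $i<j$ and $y\in F_i$, and choose $g\in S$ with $yg\in L_i$. By Lemma 3, at least $\gamma D$ elements $g'\in S$ satisfy $ygg'\in L_{i+1}$. For each of them, $y'=y(gg'g^{-1})$ is a neighbor of $y$ and $y'g=ygg'$. Thus $y$ has at least $\gamma D$ neighbors in $F_{i+1}$.

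By Lemma 4, with probability at least $1/2$ we reach $\gamma D/4$ nodes of $F_j$ from $B$ in time $O(\ell^2)$. These nodes send arrows into $L_j$ at total rate at least $\gamma/4$. Each node of $L_j$ has mass at least $e^{-O(\ell^2)}M$, and so is an $\ell^3$-seed.

By (9), the cost of reaching a $b$-seed is $O(\ell)$ when $b=\ell^2$ and $O(\ell^2)$ when $b=\ell^3$. In both cases it is at most $\varepsilon b$, and (10) completes the proof. ∎

We can now solve the recursion.

**Theorem 1.** *For every $\delta>0$ there is $D_0$ such that the following holds in every normal Cayley network of degree $D\ge D_0$. If $A\subseteq G$, $u\ge\sqrt{\log D}$ and $M_u(A,o)\ge e^{\delta u}$, then*
$$
\mathbb E\,T(A,o)\le(1+\delta)u .
$$

**Proof.** Take $\varepsilon=\min\{\delta,1/2\}/10$, and put $u_0=u$, $\sigma_0=10\varepsilon$ and $u_*=\max\{\sqrt\Lambda,\,u/D^2\}$. As long as $u_i>u_*$ and $\sigma_i\ge9\varepsilon$, Lemma 9 provides $b_i\in\{\ell,\ell^2,\ell^3\}$ such that
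$$
H(u_i,e^{\sigma_iu_i})\le(1+3\varepsilon)b_i+H(u_{i+1},e^{\sigma_{i+1}u_{i+1}}),
$$
where $u_{i+1}=u_i-b_i$ and $\sigma_{i+1}=\sigma_i-2\Lambda^{-2}/u_{i+1}$.

The $u_i$ lie in $[u_*/2,u]$ and are at least $1$ apart. Hence $\sum_i1/u_i\le1+\log(2D^2)\le3\Lambda$, and $\sigma_i\ge10\varepsilon-6/\Lambda\ge9\varepsilon$ throughout. The iteration therefore stops at some $u_k\in[u_*/2,u_*]$, at a cost of at most $(1+3\varepsilon)(u-u_k)$.

If $u_*=\sqrt\Lambda$, Lemma 5 and (9) bound the remaining term by $(1+2\varepsilon)u_k$. Otherwise $u_k\le u/D^2$. By (2), a set of mass at least $1$ at horizon $u_k$ is within distance $eu_k$ of $o$. Each edge takes mean time $D$ to cross, so the remaining term is at most $eu/D\le\varepsilon u$. In both cases, $h(A)\le(1+4\varepsilon)u$. ∎

## 5. Version Age in a Normal Cayley Network

Theorem 1 requires an exponentially large path count, whereas (3) truncates the count at $1$. The proof of our main result shows that this difference has a negligible effect on the age.

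**Theorem 2.** *There is a bounded function $\eta$, with $\eta(D)\to0$ as $D\to\infty$, such that every normal Cayley network of degree $D$ satisfies*
$$
\hat v\le v_1\le(1+\eta(D))\,\hat v .
$$

**Proof.** The lower bound is in Lemma 1(a). For $\rho(y)=\operatorname{dist}(o,y)/4$, (2) gives $M_s(y)\le e^{-s}$ when $s\le\rho(y)$, so $\Delta(\rho)\le1$. Since $h\le4D\rho$, Lemma 1 gives $v_1\le4eD\hat v$. It remains to prove that $v_1/\hat v\to1$ uniformly as $D\to\infty$.

Fix $\delta\in(0,1/4)$ and write $L=\log n\ge\log D$. Choose $a\in(0,1)$ with $(2e/(a\delta))^a\le\sqrt e$, and put $\delta'=a\delta^2/12$. Now let
$$
\rho(y)=\Bigl(\frac{h(y)}{(1+\delta)^2}-\delta L\Bigr)_+ .
$$
Suppose that $0\le s<\rho(y)$, and put $u=(1+\delta)(s+\delta L)$. Then $h(y)>(1+\delta)u$, and $u\ge\sqrt{\log D}$ for large $D$. Theorem 1, applied with $\delta'$, forces
$$
M_u(y)<e^{\delta'u}. \tag{11}
$$

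If $s\ge2L/\delta$, then $u\le2s$. By (2),
$$
M_u(y)\ge M_s(y)M_{u-s}(o,o)\ge M_s(y)e^{\delta s/2}.
$$
Together with (11), this gives $M_s(y)\le e^{-\delta s/4}$.

If $s<2L/\delta$, then $u\le3L/\delta$. Split the series $M_s(y)=\sum_ks^kP^k(o,y)/k!$ at $k=aL$. By (11), the terms with $k>aL$ contribute at most
$$
(1+\delta)^{-aL}M_u(y)\le n^{-a\delta/4}.
$$
The other terms, even when evaluated at $s=2L/\delta$ and summed over all $y$, contribute at most
$$
\sum_{k\le aL}\frac{(2L/\delta)^k}{k!}\le\Bigl(\frac{2e}{a\delta}\Bigr)^{aL}\le\sqrt n .
$$

Combining the two ranges of $s$, and using $n>D$, we get for large $D$
$$
\Delta(\rho)\le\frac{2L}\delta\bigl(n^{-a\delta/4}+n^{-1/2}\bigr)+\frac4\delta\,n^{-1/2}\le\delta .
$$
Lemma 1 now gives
$$
v_1\le\mathcal A(h)\le(1+\delta)^2\bigl(\mathcal A(\rho)+\delta L\bigr)\le(1+\delta)^2(e^\delta+2\delta)\,\hat v .
$$
Since $\delta$ is arbitrary, the theorem follows. ∎

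## 6. Version Age in Range-$f$ Grids and Hypercubes

Fix the dimension $d$. Let $\varphi(\theta)$ be the moment generating function of one coordinate of a uniform point in the unit ball of $\mathbb R^d$. Put $c_d=\min_{\theta>0}\varphi(\theta)/\theta$, and let $\theta_d$ be the minimizer. For a node $x$ of the grid, let $|x|$ be the Euclidean length of its shortest representative in $\mathbb Z^d$.

**Theorem 3.** *For the range-$f$ grid in fixed dimension $d$, as $f\to\infty$ and uniformly in the side lengths $m_i>2f$,*
$$
v_1=(1+o(1))\,\mathcal A(\rho),\qquad\rho(x)=\max_{\theta\ge0}\frac{\log D+\theta|x|/f}{\varphi(\theta)} .
$$

**Proof.** By Riemann approximation, uniformly in unit vectors $\nu$ and $\theta\in[0,\theta_d]$,
$$
\frac1D\sum_{g\in S}e^{\theta\langle\nu,g\rangle/f}\to\varphi(\theta),\qquad\frac1D\sum_{g\in S}\frac gf\,e^{\theta\langle\nu,g\rangle/f}\to\varphi'(\theta)\nu . \tag{12}
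$$
Fix $\delta\in(0,1/4)$.

*Lower bound.* Let $x\ne o$, and let $\theta$ attain the maximum defining $\rho(x)$. Then $\theta\le\theta_d$, because $1/\varphi$ is decreasing and $\theta/\varphi$ is largest at $\theta_d$. Choose finitely many unit vectors such that every $z\in\mathbb R^d$ satisfies $\langle\nu,z\rangle\ge(1-\delta)|z|$ for one of them.

A $k$-step walk to $x$, lifted to $\mathbb Z^d$, has displacement at least $|x|-f$ after $k-1$ steps, and its last step is then forced. Chernoff's bound in each chosen direction gives, with $C=C(d,\delta)$,
$$
P^k(o,x)\le\frac CD\,e^{-(1-\delta)\theta|x|/f}\bigl((1+\delta)\varphi(\theta)\bigr)^k .
$$
For $s\le(1-3\delta)\rho(x)$, it follows that
$$
M_s(x)\le C\exp\bigl(\varphi(\theta)[(1+\delta)s-(1-\delta)\rho(x)]\bigr)\le Ce^{-\delta\rho(x)} .
$$
We have $\rho\ge\log D$, and the node $o$ contributes at most $(\log D)/n$ to $\Delta$. Hence $\Delta((1-3\delta)\rho)\to0$, and Lemma 1(b) gives $\hat v\ge(1-3\delta-o(1))\mathcal A(\rho)$.

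*Upper bound.* We show that $M_{(1+\delta)t}(x)\ge1$ for $t=\rho(x)\ge\log D$. It suffices to count walks in $\mathbb Z^d$ to the shortest representative $x=|x|\nu$. Since $|x|/(ft)\le c_d=\varphi'(\theta_d)$, there is $\theta\in[0,\theta_d]$ with $\varphi'(\theta)=|x|/(ft)$.

Consider the walk that takes step $g$ at rate $e^{\theta\langle\nu,g\rangle/f}/D$. By (12) and Chebyshev's inequality, it lies within $o(ft)$ of $x$ at time $t$ with probability at least $1/2$. Undoing the change of measure, the total of $M_t(o,\cdot)$ on this ball is at least
$$
\exp\bigl(t\varphi(\theta)-\theta|x|/f-o(t)\bigr)\ge De^{-o(t)} .
$$
Apply Chebyshev's inequality again, now to the original walk over a further time $\delta t/2$. The total of $M_{(1+\delta/2)t}(o,\cdot)$ within distance $o(ft)$ of $x$ is then at least $De^{\delta t/2-o(t)}$.

From any point $z$ of this ball, guide the walk through balls of radius $f/4$ whose centers lie on the segment from $z$ to $x$, at most $f/4$ apart. Omit $x$ from the last ball, and finish with one step to $x$. This takes $k=o(t)$ steps, so $M_{\delta t/2}(z,x)\ge P^k(z,x)\ge e^{-O(k)}/D$. Thus $M_{(1+\delta)t}(x)\ge e^{\delta t/2-o(t)}\ge1$.

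Lemma 1(b) gives $\hat v\le(1+\delta)\mathcal A(\rho)$, and Theorem 2 completes the proof. ∎

### 6.1. Special Cases

Put $\rho_0(x)=|x|/(c_df)$. Since $\rho_0\le\rho\le\rho_0+\log D$, we may replace $\rho$ by $\rho_0$ whenever $\mathcal A(\rho_0)\gg\log f$.

**The $m\times k$ grid, with $k\le m$ and $f\to\infty$.** Here $c_2\approx0.791$. Suppose first that $k^2\gg fm$. On the time scale $(n/f^2)^{1/3}$ we have $\sum_x(t-\rho_0(x))_+\sim\frac\pi3(c_2f)^2t^3$. If instead $k^2\ll fm$, then on the time scale $\sqrt{m/f}$ the sum is asymptotic to $kc_2ft^2$. The sum is convex in $t$ and vanishes at $0$, which justifies dominated convergence. Therefore
$$
v_1\sim\begin{cases}\Gamma\!\left(\tfrac43\right)\left(\dfrac{3n}{\pi c_2^2f^2}\right)^{1/3},&k^2\gg fm,\\[3mm]\dfrac12\sqrt{\dfrac{\pi m}{c_2f}},&k^2\ll fm,\end{cases}
$$
provided that the right side is much larger than $\log f$. Theorem 3 also covers the transition $k^2\asymp fm$ and the case of an age of order $\log f$.

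**The generalized ring, with $f\to\infty$.** Here $c_1=\min_{\theta>0}\sinh\theta/\theta^2\approx0.905$. This is a branching random walk speed, as in [10]. If $f=o(n/\log^2n)$, the same calculation gives
$$
v_1\sim\frac12\sqrt{\frac{\pi n}{c_1f}}\approx0.931\sqrt{n/f}.
$$
The corresponding constant in the upper bound of [4] is $\sqrt\pi\approx1.772$.

**The hypercube.** We apply Theorem 2 directly. A node of Hamming weight $j$ has $M_{sm}(x)=(\sinh s)^j(\cosh s)^{m-j}$. If $\sinh s\cosh s>1$, the law of large numbers gives $V(sm)/n\to1$. If $\sinh s\cosh s<1$, then
$$
V(sm)/n\le\bigl((\sinh^\beta s+\cosh^\beta s)/2\bigr)^m
$$
is exponentially small for a small fixed $\beta>0$. By Lemma 1(c),
$$
v_1\sim\tfrac12\log(2+\sqrt5)\,m\approx1.041\log n .
$$
This constant can also be obtained from the passage times in [9, Theorem 1.9].

## 7. Optimal Version Age at Logarithmic Degree

We now minimize the age over abelian Cayley networks with a given size and degree. For $j\in\mathbb Z$, let
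$$
I_j(s)=\sum_{i\ge0}\frac{(s/2)^{|j|+2i}}{i!\,(|j|+i)!}.
$$
This modified Bessel function equals $M_s(0,j)$ for the nearest-neighbor walk on $\mathbb Z$, so $\sum_jI_j(s)=e^s$. Define
$$
\psi_s(\beta)=\log\sum_{j\in\mathbb Z}I_j(s)^\beta,\qquad\Psi(s)=\min_{0<\beta\le1}\psi_s(\beta).
$$
The minimum is attained, because $\psi_s(\beta)\to\infty$ as $\beta\to0$, locally uniformly in $s>0$. It follows that $\Psi$ is continuous and strictly increasing. Also $0<\Psi(s)\le s$, and $\Psi(s)\to\infty$ because each $I_j(s)\to\infty$. Thus $\Psi$ is a bijection of $(0,\infty)$, and we may set
$$
\mathcal F(\alpha)=\frac\alpha2\,\Psi^{-1}\Bigl(\frac2\alpha\Bigr).
$$
The use of random generators and of the walk on $\mathbb Z^d$ below follows the approach of Hermon and Olesker-Taylor [14] to mixing times.

**Theorem 4.** *Let $n\to\infty$ and $D/\log n\to\alpha\in(0,\infty)$.*

*(a) Every sequence of abelian Cayley networks with these parameters satisfies $v_1\ge(\mathcal F(\alpha)-o(1))\log n$.*

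*(b) If $D$ is even, there are Cayley networks on $\mathbb Z_n$ of degree $D$ with $v_1=(\mathcal F(\alpha)+o(1))\log n$.*

*(c) The equation $\sum_jI_j(s)\log I_j(s)=0$ has a unique positive root $s_0$. With $\alpha_0=2/s_0$, we have $\mathcal F(\alpha)=1$ for $\alpha\ge\alpha_0$ and $\mathcal F(\alpha)>1$ for $\alpha<\alpha_0$.*

**Proof.** Put $d=\lceil D/2\rceil$ and $s_*=\Psi^{-1}(2/\alpha)$, so that $s_*d\sim\mathcal F(\alpha)\log n$.

(a) Divide $S$ into inverse pairs, pairs of involutions, and at most one remaining involution. The walk using an inverse pair is an image of the walk on $\mathbb Z$. So is the walk using two involutions, since it moves on a four-cycle. We count the remaining involution twice, which can only increase $M_t$.

Since translations commute, there is a map $\Phi:\mathbb Z^d\to G$ such that
$$
M_{sD/2}(y)\le\sum_{z\in\Phi^{-1}(y)}\ \prod_{i=1}^dI_{z_i}(s).
$$
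Using $\min\{1,\sum_ix_i\}\le\sum_ix_i^\beta$, we obtain $V(sD/2)\le e^{d\Psi(s)}$. For fixed $s<s_*$, this is at most $n^{1-a}$ for some $a>0$ and all large $n$. Lemma 1(a) and (c) give $v_1\ge(1-o(1))sD/2$. Now let $s\uparrow s_*$.

(b) Fix $s>s_*$, and let $\beta$ attain $\Psi(s)$. Let $q$ be the distribution on $\mathbb Z$ with $q_j$ proportional to $I_j(s)^\beta$, and put $\mu=\sum_jq_j\log I_j(s)=\psi_s'(\beta)$. Then $\mu=0$ if $\beta<1$, and $\mu\le0$ if $\beta=1$. The entropy of $q$ is $\Psi(s)-\beta\mu$, so
$$
\operatorname{Ent}(q)+\min\{0,\mu\}=\Psi(s)>2/\alpha .
$$
This strict inequality survives truncating $q$ to a sufficiently large interval $[-B,B]$. Let $\mathcal Q$ consist of the integer vectors in $[-B,B]^d$ whose empirical distribution is a fixed rounding of the truncated $q$. On $\mathcal Q$, the quantity $\min\{1,\prod_iI_{z_i}(s)\}$ has a constant value $w$. By Stirling's formula, $w|\mathcal Q|\ge n$ for large $n$.

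Choose $a_1,\dots,a_d$ independently and uniformly in $\mathbb Z_n$. Let $N_y$ count the $z\in\mathcal Q$ with $\sum_iz_ia_i=y$. Two distinct vectors have the same sum with probability at most $2B/n$. As $|\mathcal Q|\ge n$,
$$
\mathbb E\sum_yN_y^2\le(2B+1)|\mathcal Q|^2/n .
$$
The $2d$ elements $\pm a_i$ are distinct and generate $\mathbb Z_n$, except with probability $O(d^2/n)+\sum_{p\text{ prime}}p^{-d}=o(1)$. So some choice defines a network of degree $D$ with $\sum_yN_y^2\le C|\mathcal Q|^2/n$, where $C=4B+2$.

By the Paley–Zygmund inequality, at least $n/(4C)$ nodes have $N_y\ge|\mathcal Q|/(2n)$. For these nodes, $M_{sd}(y)\ge wN_y\ge1/2$. Thus $V(sd)\ge n/(8C)$, and Lemma 1(c) gives $\hat v\le sd+8C$. Apply Theorem 2, let $s\downarrow s_*$ slowly with $n$, and combine with (a).

(c) The function $\psi_s$ is convex and $\psi_s(1)=s$. Hence $\Psi(s)=s$ if $\psi_s'(1)\le0$, and $\Psi(s)<s$ otherwise. Moreover,
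$$
\psi_s'(1)=e^{-s}\sum_jI_j(s)\log I_j(s)=s-\mathcal H(s),
$$
where $\mathcal H(s)$ is the entropy at time $s$ of the rate-one walk on $\mathbb Z$.

The difference $\mathcal H(s+t)-\mathcal H(s)$ is the mutual information of $X_t$ and $X_{t+s}$, which is nonincreasing in $s$. So $\mathcal H$ is concave. Also $\mathcal H(0)=0$, and $\mathcal H(s)/s$ tends to $\infty$ as $s\to0$ and to $0$ as $s\to\infty$. Thus $\psi_s'(1)$ has a unique positive root $s_0$, and is nonpositive exactly when $s\le s_0$. Taking $s=2/\alpha$ proves the claim. ∎

## 8. Discussion and Remarks

**Remark 1.** Numerically, $s_0\approx1.67$ and $\alpha_0\approx1.20$. The fully-connected network has age $(1+o(1))\log n$ [2]. A well-chosen network on $\mathbb Z_n$ therefore matches it to leading order with about $1.20\log n$ neighbors per node. The hypercube uses about $1.44\log n$ neighbors per node, and its age is still about $4\%$ larger.

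**Remark 2.** Theorem 2 also determines the distribution of the age of information, which is the minimum in (1). By the proof of Lemma 1, its tail probability at $t$ is at least the integrand in (3). The integral of the difference equals $v_1-\hat v$, which is at most $\eta(D)\hat v$.

**Remark 3.** The leading constant is claimed only as $D\to\infty$, and we have not estimated the rate at which $\eta(D)$ tends to zero. Conjugation invariance enters in Lemma 2 and in Case 2 of Lemma 9. We do not know whether Theorem 2 holds for all vertex-transitive graphs. The lower bound in Theorem 4 uses commutativity and is not asserted for other networks.

## 9. Conclusion

In a normal Cayley network of growing degree, the version age is determined to leading order by expected path counts, truncated at one path per node. This replaces separate order bounds for individual topologies by a single asymptotically exact formula. The formula gives the leading constants for grids of growing range, and the optimal tradeoff between degree and freshness among abelian Cayley networks of logarithmic degree.
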